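\documentclass{llncs}
\usepackage{latexsym,amssymb}
\newcommand{\Call}{\mbox{\sl Call}}
\newcommand{\rel}{\mbox{\sl rel}}
\begin{document}
\title{A short proof that term-acceptability with respect to a set
characterises LD-termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Serebrenik and De Schreye showed that a finite definite logic program is
term-acceptable with respect to a set of atomic queries exactly when all these
queries LD-terminate. We derive both directions from one elementary
observation on the LD-tree of a conjunction. Termination follows by examining
a single minimal non-terminating call. For the converse, atoms are ordered by
the size of their LD-trees. The directed subsequences and the concatenation of
derivations used in the original proof are not needed.
\end{abstract}

\section{Introduction}
A termination condition for logic programs usually asks that recursive calls
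become smaller. One may measure calls by a {\it level mapping\/} into the
natural numbers, as in~\cite{AP,DVB}, or compare them in a
{\it general well-founded order}. Serebrenik and De Schreye~\cite{SD} took the
second route and introduced {\it term-acceptability with respect to a set}.
Their main result~\cite[Theorem~1]{SD} says that, for a finite definite
program and any set of atomic queries, this condition is equivalent to
termination under the left-to-right selection rule. It is restated, without
proof, for quasi-orderings in~\cite{DS}.

The proof in~\cite{SD} translates infinite derivations into infinite
descending chains of atoms, and back. In one direction, it extracts an infinite
{\it directed subsequence\/} from a derivation, by a lemma quoted from
Verschaetse's thesis~\cite{V}, and passes to a tail on which all predicates
are mutually recursive. In the other direction, it takes the transitive
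closure of the relation between successive calls, and concatenates derivations
to show that this closure is a well-founded order. Infinite chains are also
the basis of the related criteria of Codish and Taboch~\cite{CT} and of
Schneider-Kamp, Giesl and Nguyen~\cite{SGN}.

We prove the same theorem without either translation:
\begin{itemize}
\item for termination, we take a minimal non-terminating call, and find a
smaller one at the end of a shortest non-terminating prefix of a clause body;
\item for the converse, we compare numbers of nodes, so that the order axioms
and well-foundedness need no separate proof.
\end{itemize}
The only fact about resolution that we assume is that LD-trees are determined
up to renaming of variables.

The ingredients have precedents. Counting the nodes of LD-trees is the device
by which Apt and Pedreschi~\cite{AP} prove the necessity of their own
acceptability condition. Minimal non-terminating objects are familiar from
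dependency pairs~\cite{AG}, and passing to the first non-terminating body atom
is the step that is iterated to build chains in~\cite{SGN}.
Lemma~\ref{lem} below is folklore; its consequence for termination underlies
St\"ark's treatment of conjunction~\cite{St}. Our contribution is to combine
these ideas into a short and self-contained proof.

Section~2 fixes the notation. Section~3 recalls term-acceptability, proves the
theorem and gives an example.

\section{Preliminaries}
\subsection{Term ordering}
By an {\em order\/} we mean an irreflexive and transitive relation $>$. It is
{\em well-founded\/} if it admits no infinite descending chain. Equivalently,
each non-empty set $X$ has a {\em minimal\/} element: some $x\in X$ such that
$x>y$ holds for no $y\in X$.

\subsection{Logic programs}
Throughout, $P$ is a definite program, that is, a finite set of definite
clauses. Queries are finite, possibly empty, sequences of atoms. We write
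$\rel(A)$ for the predicate of the atom $A$. Let $\sqsupseteq$ be the least
reflexive and transitive relation on predicates such that
$\rel(H)\sqsupseteq\rel(B)$ whenever $B$ is a body atom of a clause of $P$ with
head $H$. Mutual recursion, $p\simeq q$, means $p\sqsupseteq q\sqsupseteq p$.

The {\em LD-tree\/} $T(Q)$ has the query $Q$ at its root. A node with query
$A,R$, where $A$ is an atom, has one child $(B_1,\ldots,B_n,R)\theta$ for each
clause $H\leftarrow B_1,\ldots,B_n$ of $P$ for which
$\theta=\mbox{\rm mgu}(A,H)$ exists. A node with the empty query is a
{\em success leaf}. Its {\em computed answer\/} is the composition of the
unifiers on its branch, restricted to the variables of $Q$. In particular, the
empty query has a one-node tree and the identity as its computed answer.

We adopt the usual conventions on variables. Each time a clause is used, it is
renamed with fresh variables, which occur in no other expression under
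consideration. An mgu involves only variables of the atoms it unifies.
Renaming $Q$, or choosing other fresh variables or mgus, changes the queries
in $T(Q)$ only by renaming~\cite{Apt}.

We {\em label\/} each node that is not a success leaf by its leftmost atom,
taken up to renaming, and we compare LD-trees as labelled trees. Let
$|Q|\in\mathbb{N}\cup\{\infty\}$ be the number of nodes of $T(Q)$. The query
$Q$ {\em LD-terminates\/} if $|Q|<\infty$.

\section{Term-acceptability with respect to a set}
Let $S$ be a set of atomic queries. The {\em call set\/} $\Call(P,S)$ consists
of the atoms that label a node of $T(Q)$ for some $Q\in S$. It includes $S$
and is closed under renaming.

For atoms $A$ and $B$, write $A\rightarrow B$ if $B=B_i\theta\sigma$, where
\begin{itemize}
\item $H\leftarrow B_1,\ldots,B_n$ is a clause of $P$ and $1\leq i\leq n$,
\item $\theta=\mbox{\rm mgu}(A,H)$,
\item $\sigma$ is a computed answer of $(B_1,\ldots,B_{i-1})\theta$.
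\end{itemize}
In this notation, Definition~9 of~\cite{SD} reads as follows.

\begin{definition}
$P$ is {\em term-acceptable w.r.t.\ $S$} if some well-founded order $>$ on
atoms satisfies $A>B$ whenever $A\in\Call(P,S)$, $A\rightarrow B$ and
$\rel(A)\simeq\rel(B)$.
\end{definition}

We first describe the LD-tree of a conjunction.

\begin{lemma}
\label{lem}
For any queries $Q$ and $R$, the tree $T(Q,R)$ is obtained from $T(Q)$ by
replacing each success leaf by $T(R\sigma)$, where $\sigma$ is the computed
answer of that leaf.
\end{lemma}
\begin{proof}
Build $T(Q)$ with fresh variables that also avoid $R$. To the query $G$ at each
node append $R\rho$, where $\rho$ is the composition of the unifiers leading to
that node. The root becomes $Q,R$. If $G$ is non-empty, then $G$ and $G,R\rho$
have the same leftmost atom. So the label, the applicable clauses and the
unifiers are unchanged, and the children of the node now carry exactly the
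resolvents of $G,R\rho$. If $G$ is empty, the node now carries
$R\rho=R\sigma$, and the tree continues from there as $T(R\sigma)$.
\qed
\end{proof}

\begin{corollary}
\label{cor}
\begin{enumerate}
\item If $B$ labels a node of an LD-tree, then the subtree at this node
contains a copy of $T(B)$, with all its labels.
\item If $A\rightarrow B$, then $B$ labels a node of $T(A)$ other than the
root.
\end{enumerate}
\end{corollary}
\begin{proof}
\begin{enumerate}
\item The subtree has the form $T(B,R)$, so Lemma~\ref{lem} applies.
\item Let $B=B_i\theta\sigma$ as above. The root of $T(A)$ has the child
$(B_1,\ldots,B_n)\theta$. By Lemma~\ref{lem}, the tree of this child contains
$T((B_i,\ldots,B_n)\theta\sigma)$, whose root is labelled $B$. \qed
\end{enumerate}
\end{proof}

\begin{theorem}[Serebrenik and De Schreye~\cite{SD}]
\label{main}
Let $P$ be a finite definite program and $S$ any set of atomic queries. Then
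$P$ is term-acceptable w.r.t.\ $S$ if and only if every query in $S$
LD-terminates.
\end{theorem}
\begin{proof}
\begin{itemize}
\item[$\Rightarrow$]
Let $>$ witness term-acceptability, and suppose that some atom in $\Call(P,S)$
has an infinite LD-tree. Among all such atoms $A$, keep those for which the
finite set $D(A)=\{q\mid\rel(A)\sqsupseteq q\}$ has the fewest elements. From
these, choose a $>$-minimal $A$.

The root of $T(A)$ has finitely many children, so one of them,
$(B_1,\ldots,B_n)\theta$, has an infinite tree. Let $(B_1,\ldots,B_i)\theta$ be
its shortest prefix with an infinite tree. Then $i\geq 1$, and
$T((B_1,\ldots,B_{i-1})\theta)$ is finite. By Lemma~\ref{lem}, one of the
finitely many success leaves of this last tree has a computed answer $\sigma$
such that $B=B_i\theta\sigma$ has an infinite tree.

We have $A\rightarrow B$. By Corollary~\ref{cor}, $B$ is a label of $T(A)$, and
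all labels of $T(A)$ lie in $\Call(P,S)$. Also $D(B)\subseteq D(A)$, since
$\rel(A)\sqsupseteq\rel(B)$. The choice of $A$ therefore forces $D(B)=D(A)$.
Thus $B$ is one of the atoms we kept, and $\rel(A)\simeq\rel(B)$.
Term-acceptability gives $A>B$, contradicting the minimality of $A$.

\item[$\Leftarrow$]
Define $A>B$ by $|A|>|B|$. This is a well-founded order, because
$\mathbb{N}\cup\{\infty\}$ is well-ordered. Let $A\in\Call(P,S)$ and
$A\rightarrow B$. By Corollary~\ref{cor}, $T(A)$ has a copy in the finite tree
of some query in $S$, and $T(B)$ has a copy in $T(A)$ that avoids the root.
Hence $\infty>|A|>|B|$. \qed
\end{itemize}
\end{proof}

The order just constructed does not depend on $S$ and is invariant under
renaming. It is also the strict part of the quasi-ordering $|A|\geq|B|$. So
the proof applies equally to orders on atoms modulo renaming, and to the
formulation with quasi-orderings in~\cite{DS}. Finiteness of $P$, which is
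implicit in~\cite{SD}, cannot be dropped: the infinite program
$\{p_k\leftarrow p_{k+1}\mid k\geq 0\}$ is vacuously term-acceptable w.r.t.\
$\{p_0\}$, although $p_0$ does not LD-terminate.

\begin{example}
We compute the order for the running example of~\cite{SD}.
\begin{eqnarray*}
&& \mbox{\sl permute}([\,],[\,]).\\
&& \mbox{\sl permute}(L,[E|M])\leftarrow \mbox{\sl delete}(E,L,K),
   \mbox{\sl permute}(K,M).\\
&& \mbox{\sl delete}(E,[E|L],L).\\
&& \mbox{\sl delete}(E,[F|L],[F|K])\leftarrow \mbox{\sl delete}(E,L,K).
\end{eqnarray*}
Let $l$ be a ground list of length $n$. The tree of $\mbox{\sl delete}(E,l,K)$
has $2n+1$ nodes. Of these, $n$ are success leaves, each binding $K$ to a
ground list of length $n-1$. By Lemma~\ref{lem}, the numbers
$a_n=|\mbox{\sl permute}(l,Y)|$ satisfy $a_0=3$ and $a_n=n+2+na_{n-1}$ for
$n\geq 1$. For both predicates, the order thus compares these calls by the
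length of the input list.
$\hfill\Box$
\end{example}

\section{Conclusion}
We have reproved that, for finite definite programs, term-acceptability with
respect to a set of atomic queries is equivalent to LD-termination of these
queries. Both directions come from the decomposition of the LD-tree of a
conjunction in Lemma~\ref{lem}. No infinite derivation or infinite chain is
constructed, and neither K\"onig's lemma nor the lifting lemma is used. We have
not treated the further results of~\cite{SD}, on rigidity, on moded programs
and on the search for suitable orders.

\end{document}
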